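# On optimal equilibrium selection in linearly coupled games: a correction and a short convergence proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— Benenati, Ananduta and Grammatico state that a semi-decentralized algorithm approaches the set of variational equilibria that minimize a smooth convex function. Their setting is a monotone game with symmetric linear coupling, compact local sets and a Slater point. We show that the statement is false for the algorithm as printed: the dual update lacks an extrapolation, and the gradient is taken in the wrong metric. With these two steps corrected, we prove the full conclusion by a short argument, without requiring square-summable step sizes. The proof uses no convergence theorem and no a-priori bound on the iterates.**

## I. Introduction

A monotone game with shared constraints can have a continuum of variational generalized Nash equilibria (v-GNEs). It is then natural to look for one that minimizes a system-level cost. For linearly coupled games, Benenati, Ananduta and Grammatico [1] do so by alternating a preconditioned proximal point (PPP) step [2], [3] with a vanishing gradient step. Their main result [1, Thm. 1] asserts that the distance from the iterates to the optimal equilibria tends to zero.

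The proof in [1] delegates the convergence analysis to a theorem of Ogura and Yamada [4] on the hybrid steepest descent method (HSDM). That theorem is the closest earlier result, and it extends their theory of asymptotically shrinking mappings [5]. A second route is taken in [6] for other splitting operators. There, one proves that the operator is quasi-shrinking, proves separately that the iterates are bounded under square-summable steps, and then invokes [7, Thm. 5].

Related analyses exist when the lower-level problem is a minimization [8]–[10]. They must handle iterates that are infeasible and have a cost below the optimal value. For monotone inclusions, the recent accelerated method in [11] has convergent last iterates under an additional geometric condition.

In this paper, we replace the convergence theory by one observation. For a small enough step size, one iteration maps the closed $\varepsilon$-neighborhood of the solution set into its interior. Since the iteration is nonexpansive, this gives the global inequality

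$$d^{(k+1)}\le\max\{d^{(k)},\varepsilon\}-\delta\beta^{(k)},$$

where $d^{(k)}$ is the distance to the solution set, $\beta^{(k)}$ is the step size and $\delta>0$. Convergence is then immediate. We need no boundedness lemma, shrinkage function, residual estimate or subsequence of iterates. Measuring progress by the distance to a bounded solution set, and obtaining a uniform decrease from compactness, are ideas already present in [4], [5], [7]–[9]. Our simplification is to apply them to the iteration map on one fixed neighborhood, instead of along the trajectory.

The statement in [1] must first be corrected, for two independent reasons:

1. The dual update [1, Eq. (10)] is not the dual component of the PPP operator [1, Eq. (14)]. It needs $2\mathring x_i-x_i$ in place of $\mathring x_i$.
2. The PPP operator is nonexpansive in the metric of the preconditioner $\Gamma$. The gradient of $\phi$ in that metric is $\Gamma^{-1}\nabla\phi$, whereas [1, Eqs. (11), (12), (16)] use $\nabla\phi$.

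The corrected algorithm is exactly the HSDM for the PPP operator in the $\Gamma$-metric, which is the iteration to which the argument of [1] applies. We prove convergence for this algorithm, for all games, selection functions and step sizes admitted in [1]. Section IV shows that the conclusion fails if either correction is omitted.

*Notation:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and use the spectral norm for matrices. For $\Gamma\succ0$, let $\langle u,v\rangle_\Gamma:=\langle u,\Gamma v\rangle$, with norm $\|\cdot\|_\Gamma$ and distance $\operatorname{dist}_\Gamma$. Vector inequalities are componentwise. The symbols $\mathrm N$, $\operatorname{zer}$ and $\operatorname{fix}$ stand for normal cone, zero set and fixed point set.

*Operator theory:* A map $\mathcal T$ is firmly nonexpansive in $\|\cdot\|_\Gamma$ if, for all $u,v$,

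$$\langle (u-\mathcal Tu)-(v-\mathcal Tv),\ \mathcal Tu-\mathcal Tv\rangle_\Gamma\ge0. \tag{1}$$

Equivalently, $\|\mathcal Tu-\mathcal Tv\|_\Gamma^2+\|(u-\mathcal Tu)-(v-\mathcal Tv)\|_\Gamma^2\le\|u-v\|_\Gamma^2$. We use three textbook facts about a real-valued convex function $f$ and a nonempty closed convex set $X$ in finite dimension.

- **(F1)** A point $x$ minimizes $f$ on $X$ if and only if $0\in\partial f(x)+\mathrm N_X(x)$ [12, Thm. 27.4].
- **(F2)** Suppose that $x$ minimizes $f$ on $\{y\in X: Ay\le b\}$ and that $A\bar x<b$ for some $\bar x\in X$. Then there is $\lambda\ge0$ such that $\langle\lambda,Ax-b\rangle=0$ and $x$ minimizes $f+\langle\lambda,A\,\cdot\rangle$ on $X$ [13, Sec. 8.3].
- **(F3)** In any inner product, if the gradient $g$ of $f$ is $L$-Lipschitz, then $\langle g(u)-g(v),u-v\rangle\ge L^{-1}\|g(u)-g(v)\|^2$ (Baillon–Haddad, [14, Cor. 18.17]). Expanding the square shows that $\mathrm{Id}-\beta g$ is nonexpansive for $0\le\beta\le2/L$.

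## II. Equilibrium selection problem in linearly coupled games

We recall the setting of [1]. Agent $i\in\mathcal I:=\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}$ to minimize the real-valued cost

$$J_i(x_i,\boldsymbol x_{-i})=\ell_i(x_i)+\Big\langle\sum_{j\ne i}C_{ij}x_j,\ x_i\Big\rangle,$$

subject to the $m$ shared constraints $\sum_j(A_jx_j-b_j)\le0$. Let $\boldsymbol{\mathcal X}:=\prod_i\mathcal X_i\subseteq\mathbb R^n$, $\ell(\boldsymbol x):=\sum_i\ell_i(x_i)$, $\boldsymbol A:=[A_1\ \cdots\ A_N]$ and $b:=\sum_ib_i$. Let $\boldsymbol C$ have off-diagonal blocks $C_{ij}$ and zero diagonal blocks.

**Assumption 1.** *Every $\ell_i:\mathbb R^{n_i}\to\mathbb R$ is convex (hence continuous), and every $\mathcal X_i$ is a nonempty compact convex set. Slater's condition holds: $\boldsymbol A\bar{\boldsymbol x}<b$ for some $\bar{\boldsymbol x}\in\boldsymbol{\mathcal X}$.*

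**Assumption 2.** *$\boldsymbol C=\boldsymbol C^\top$.*

**Assumption 3.** *The mapping $F(\boldsymbol x):=\partial\ell(\boldsymbol x)+\boldsymbol C\boldsymbol x$ is monotone.*

The v-GNEs, paired with their multipliers, are the zeros $\boldsymbol\omega=(\boldsymbol x,\lambda)$ of the Karush–Kuhn–Tucker operator

$$\mathcal T_{\rm e}(\boldsymbol\omega):=\begin{bmatrix}\mathrm N_{\boldsymbol{\mathcal X}}(\boldsymbol x)+F(\boldsymbol x)+\boldsymbol A^\top\lambda\\ \mathrm N_{\mathbb R^m_{\ge0}}(\lambda)-\boldsymbol A\boldsymbol x+b\end{bmatrix}.$$

Given a selection function $\phi:\mathbb R^{n+m}\to\mathbb R$, the target set is

$$\Omega^\star:=\operatorname{argmin}\{\phi(\boldsymbol\omega):\boldsymbol\omega\in\operatorname{zer}(\mathcal T_{\rm e})\}. \tag{2}$$

**Assumption 4.** *$\phi$ is convex and has a Lipschitz continuous gradient.*

## III. Equilibrium selection algorithm and its convergence

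### A. Corrected algorithm and main result

For positive parameters $\rho_i$ and $\tau$, let $\rho:=\operatorname{diag}(\{\rho_iI_{n_i}\}_{i\in\mathcal I})$ and, as in [1],

$$\Gamma:=\begin{bmatrix}\rho-\boldsymbol C&-\boldsymbol A^\top\\-\boldsymbol A&\tau^{-1}I\end{bmatrix}.$$

Define the map $\mathcal T(\boldsymbol x,\lambda):=(\mathring{\boldsymbol x},\mathring\lambda)$ on $\mathbb R^{n+m}$ by

$$\mathring x_i=\operatorname*{argmin}_{y\in\mathcal X_i}\ J_i(y,\boldsymbol x_{-i})+\langle\lambda,A_iy\rangle+\tfrac{\rho_i}2\|y-x_i\|^2,\quad i\in\mathcal I, \tag{3}$$

$$\mathring\lambda=\operatorname{proj}_{\mathbb R^m_{\ge0}}\big(\lambda+\tau(\boldsymbol A(2\mathring{\boldsymbol x}-\boldsymbol x)-b)\big). \tag{4}$$

The minimizer in (3) exists and is unique by compactness and strong convexity.

---

**Algorithm 1** Corrected form of [1, Alg. 1]

**Initialization.** Choose any $\boldsymbol\omega^{(0)}\in\mathbb R^{n+m}$.

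**Iteration** $k=0,1,\dots$:

1. Compute $\mathring{\boldsymbol\omega}^{(k)}=\mathcal T\boldsymbol\omega^{(k)}$ by (3)–(4).
2. Set
$$\boldsymbol\omega^{(k+1)}=\mathring{\boldsymbol\omega}^{(k)}-\beta^{(k)}\Gamma^{-1}\nabla\phi(\mathring{\boldsymbol\omega}^{(k)}). \tag{5}$$

---

**Assumption 5.** *$\rho_i>\sum_{j\ne i}\|C_{ij}\|+\|A_i\|$ for all $i\in\mathcal I$, and $\tau^{-1}>\sum_i\|A_i\|$.*

**Assumption 6.** *$\beta^{(k)}\ge0$, $\beta^{(k)}\to0$ and $\sum_k\beta^{(k)}=\infty$.*

The further requirement $\sum_k(\beta^{(k)})^2<\infty$ in [1] is not needed.

**Theorem 1.** *Under Assumptions 1–6, the set $\Omega^\star$ is nonempty, and the iterates of the corrected Algorithm 1 satisfy*

$$\lim_{k\to\infty}\operatorname{dist}(\boldsymbol\omega^{(k)},\Omega^\star)=0.$$

### B. Convergence analysis

The first two lemmas contain all that we use about the game. They are known in substance [1]–[3], and the Appendix proves them directly.

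**Lemma 1.** *Under Assumptions 1–3 and 5, $\Gamma\succ0$ and*

$$\mathring{\boldsymbol\omega}=\mathcal T\boldsymbol\omega\iff\Gamma(\boldsymbol\omega-\mathring{\boldsymbol\omega})\in\mathcal T_{\rm e}(\mathring{\boldsymbol\omega}). \tag{6}$$

*Moreover, $\operatorname{fix}(\mathcal T)=\operatorname{zer}(\mathcal T_{\rm e})$, and $\mathcal T$ is firmly nonexpansive in $\|\cdot\|_\Gamma$.*

By (6), $\mathcal T$ is the PPP operator $(\mathrm{Id}+\Gamma^{-1}\mathcal T_{\rm e})^{-1}$ of [1, Eq. (14)].

**Lemma 2.** *Under Assumptions 1–5, $\Omega^\star$ is nonempty, compact and convex.*

The third lemma replaces the HSDM convergence theory. Define

$$d:=\operatorname{dist}_\Gamma(\cdot,\Omega^\star),\qquad g:=\Gamma^{-1}\nabla\phi,\qquad\mathcal V_\beta:=(\mathrm{Id}-\beta g)\circ\mathcal T,$$

so that Algorithm 1 reads $\boldsymbol\omega^{(k+1)}=\mathcal V_{\beta^{(k)}}\boldsymbol\omega^{(k)}$.

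**Lemma 3.** *Under Assumptions 1–5, for every $\varepsilon>0$ there are $\bar\beta,\delta>0$ such that*

$$d(\mathcal V_\beta\boldsymbol\omega)\le\max\{d(\boldsymbol\omega),\varepsilon\}-\delta\beta\qquad\text{for all }\boldsymbol\omega\in\mathbb R^{n+m},\ \beta\in[0,\bar\beta]. \tag{7}$$

**Remark 1.** The corrections preserve the semi-decentralized structure, because $\Gamma$ need not be inverted. Indeed, (5) and (6) give

$$\Gamma(\mathring{\boldsymbol\omega}^{(k)}-\mathring{\boldsymbol\omega}^{(k+1)})-\beta^{(k)}\nabla\phi(\mathring{\boldsymbol\omega}^{(k)})\in\mathcal T_{\rm e}(\mathring{\boldsymbol\omega}^{(k+1)}).$$

Thus $\mathring{\boldsymbol\omega}^{(k+1)}$ is obtained by applying (3)–(4) at $\mathring{\boldsymbol\omega}^{(k)}$ with two extra terms. Agent $i$ adds $\beta^{(k)}\langle\nabla_{x_i}\phi(\mathring{\boldsymbol\omega}^{(k)}),y\rangle$ to its objective. The aggregator subtracts $\tau\beta^{(k)}\nabla_\lambda\phi(\mathring{\boldsymbol\omega}^{(k)})$ inside the projection. This sequence also approaches $\Omega^\star$, since $d(\mathring{\boldsymbol\omega}^{(k)})\le d(\boldsymbol\omega^{(k)})$. The same forward-backward form of the HSDM, without preconditioning, appears in [15, Sec. IV].

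## IV. Illustrative examples

We now show that neither correction can be omitted. Both examples have scalar decisions, $m=1$, $\tau=\frac12$ and $\beta^{(k)}=1/(k+1)$. Both satisfy all assumptions of [1, Thm. 1], and each refutes that theorem as printed.

**Example 1 (Euclidean gradient).** Let $N=2$, $\ell_i(x_i)=\frac12x_i^2$, $C_{12}=C_{21}=-1$, $\mathcal X_i=[-4,4]$, $A_i=\frac12$, $b_i=6$, $\rho_1=2$ and $\rho_2=3$. Let $\phi(\boldsymbol\omega)=\frac12\|\boldsymbol x-p\|^2$ with $p=(4,-3)$. The shared constraint is inactive on $\boldsymbol{\mathcal X}$, and $F$ is the gradient of $\frac12(x_1-x_2)^2$. Hence

$$\operatorname{zer}(\mathcal T_{\rm e})=\{(s,s,0):|s|\le4\},\qquad\Omega^\star=\{(\tfrac12,\tfrac12,0)\}.$$

Delete $\Gamma^{-1}$ from (5) and start at the origin. Whenever $\boldsymbol x\in\boldsymbol{\mathcal X}$ and $\lambda=0$, the next primal iterate $\boldsymbol x^+$ is given by

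$$\mathring x_1=\frac{2x_1+x_2}3,\qquad\mathring x_2=\frac{x_1+3x_2}4,\qquad\boldsymbol x^+=(1-\beta^{(k)})\mathring{\boldsymbol x}+\beta^{(k)}p\in\boldsymbol{\mathcal X}.$$

The multiplier stays at zero with or without extrapolation, because $\boldsymbol A\mathring{\boldsymbol x}$ and $\boldsymbol A(2\mathring{\boldsymbol x}-\boldsymbol x)$ are both at most $b=12$. Moreover, $3\mathring x_1+4\mathring x_2=3x_1+4x_2$ and $3p_1+4p_2=0$. Every iterate therefore satisfies $3x_1+4x_2=0$, and its distance from $\Omega^\star$ is at least $7/10$. The example also applies to the compact iteration [1, Eq. (16)].

**Example 2 (no extrapolation).** Let $N=1$, $\ell_1(x)=-x$, $\mathcal X_1=[-1,1]$, $A_1=1$, $b_1=0$, $\rho_1=2$ and $\phi=0$. Then $\Omega^\star=\{(0,1)\}$. Replace $2\mathring{\boldsymbol x}-\boldsymbol x$ by $\mathring{\boldsymbol x}$ in (4), and put $\mu:=\lambda-1$. While the projections are inactive, the iteration is

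$$x^+=x-\tfrac12\mu,\qquad\mu^+=\mu+\tfrac12x^+.$$

It preserves $Q(x,\mu):=x^2-\frac12x\mu+\mu^2$, since

$$Q(x,\mu)=(x^+)^2+\tfrac12x^+\mu+\mu^2=Q(x^+,\mu^+).$$

Start at $(x,\lambda)=(\frac12,1)$, where $Q=\frac14$. Because $Q\ge\frac{15}{16}\max\{x^2,\mu^2\}$, the linear recursion keeps $|x|,|\mu|<1$, so the projections are never active. Thus $Q=\frac14$ at every iterate, whereas $Q=0$ at the solution.

## V. Conclusion

Once the dual update and the gradient metric are corrected, the selection theorem of [1] holds for all nonnegative, vanishing, non-summable step sizes. It follows from the behavior of one iteration on a compact neighborhood of the solution set. The constants in (7) come from compactness, so the proof gives no explicit rate.

## Appendix

### A. Proof of Lemma 1

The matrix $\Gamma$ is symmetric by Assumption 2. Bounding each cross term by $2st\le s^2+t^2$ gives

$$\langle\boldsymbol\omega,\Gamma\boldsymbol\omega\rangle\ge\sum_i\Big(\rho_i-\sum_{j\ne i}\|C_{ij}\|-\|A_i\|\Big)\|x_i\|^2+\Big(\tau^{-1}-\sum_i\|A_i\|\Big)\|\lambda\|^2,$$

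so $\Gamma\succ0$ by Assumption 5. After cancellation, the two rows of the inclusion in (6) are

$$0\in\mathrm N_{\boldsymbol{\mathcal X}}(\mathring{\boldsymbol x})+\partial\ell(\mathring{\boldsymbol x})+\boldsymbol C\boldsymbol x+\boldsymbol A^\top\lambda+\rho(\mathring{\boldsymbol x}-\boldsymbol x),$$

$$0\in\mathrm N_{\mathbb R^m_{\ge0}}(\mathring\lambda)+\tau^{-1}(\mathring\lambda-\lambda)-\boldsymbol A(2\mathring{\boldsymbol x}-\boldsymbol x)+b.$$

By (F1), these are equivalent to (3) and (4). This proves (6). Taking $\mathring{\boldsymbol\omega}=\boldsymbol\omega$ gives $\operatorname{fix}(\mathcal T)=\operatorname{zer}(\mathcal T_{\rm e})$.

Finally, $\mathcal T_{\rm e}$ is monotone, being the sum of a normal cone operator, the monotone map $(F,0)$ and an affine map with skew-symmetric linear part. Monotonicity applied to (6) at two points is exactly (1). ∎

### B. Proof of Lemma 2

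By (F1), $(\boldsymbol x,\lambda)\in\operatorname{zer}(\mathcal T_{\rm e})$ if and only if

$$\boldsymbol x\in\operatorname*{argmin}_{\boldsymbol{\mathcal X}}\big(\ell+\langle\boldsymbol C\boldsymbol x+\boldsymbol A^\top\lambda,\cdot\rangle\big),\quad\lambda\ge0,\quad\boldsymbol A\boldsymbol x\le b,\quad\langle\lambda,\boldsymbol A\boldsymbol x-b\rangle=0. \tag{8}$$

*The zero set is nonempty.* Let $\boldsymbol x$ minimize the potential $P(\boldsymbol y):=\ell(\boldsymbol y)+\frac12\langle\boldsymbol y,\boldsymbol C\boldsymbol y\rangle$ on the compact convex set $\boldsymbol\Omega:=\{\boldsymbol y\in\boldsymbol{\mathcal X}:\boldsymbol A\boldsymbol y\le b\}$. For $\boldsymbol y\in\boldsymbol\Omega$ and $t\downarrow0$, convexity of $\ell$ and symmetry of $\boldsymbol C$ give

$$0\le P(\boldsymbol x+t(\boldsymbol y-\boldsymbol x))-P(\boldsymbol x)\le t\big[\ell(\boldsymbol y)-\ell(\boldsymbol x)+\langle\boldsymbol C\boldsymbol x,\boldsymbol y-\boldsymbol x\rangle\big]+O(t^2).$$

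So $\boldsymbol x$ minimizes $\ell+\langle\boldsymbol C\boldsymbol x,\cdot\rangle$ on $\boldsymbol\Omega$, and (F2) provides a $\lambda$ satisfying (8).

*It is bounded.* Comparing $\boldsymbol x$ with the Slater point in (8) yields

$$\langle\lambda,b-\boldsymbol A\bar{\boldsymbol x}\rangle\le\ell(\bar{\boldsymbol x})-\ell(\boldsymbol x)+\langle\boldsymbol C\boldsymbol x,\bar{\boldsymbol x}-\boldsymbol x\rangle.$$

The right side is bounded on the compact set $\boldsymbol{\mathcal X}$. Since $\lambda\ge0$ and $b-\boldsymbol A\bar{\boldsymbol x}>0$, this bounds $\lambda$.

*It is closed and convex.* We have $\operatorname{fix}(\mathcal T)=\bigcap_u\{z:\langle u-\mathcal Tu,\mathcal Tu-z\rangle_\Gamma\ge0\}$. The inclusion $\subseteq$ follows from (1), and the reverse inclusion follows by taking $u=z$.

The minimizers of the continuous convex function $\phi$ on this set therefore form a nonempty compact convex set. ∎

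### C. Proof of Lemma 3

In this proof, all norms and inner products are those induced by $\Gamma$. In this metric, $g$ is the gradient of $\phi$, and it is $L$-Lipschitz for some $L>0$. By Lemma 2, $d$ is convex and 1-Lipschitz, and $K:=\{u:d(u)\le\varepsilon\}$ is compact.

Firm nonexpansiveness, applied to any $u$ and its nearest point in $\Omega^\star\subseteq\operatorname{fix}(\mathcal T)$, gives

$$d(\mathcal Tu)^2+\|u-\mathcal Tu\|^2\le d(u)^2. \tag{9}$$

Since $\mathcal V_{t\beta}=(1-t)\mathcal T+t\mathcal V_\beta$, convexity of $d$ and (9) give

$$d(\mathcal V_{t\beta}u)\le(1-t)\,d(u)+t\,d(\mathcal V_\beta u),\qquad t\in[0,1]. \tag{10}$$

*Step 1: Each $u\in K$ satisfies $d(\mathcal V_\beta u)<\varepsilon$ for all small $\beta>0$.* If $d(\mathcal Tu)<\varepsilon$, this holds by continuity. Otherwise, (9) forces $\mathcal Tu=u$ and $d(u)=\varepsilon$, so $u$ is feasible but not optimal in (2). Let $z$ be its nearest point in $\Omega^\star$. Then $\langle g(u),u-z\rangle\ge\phi(u)-\phi(z)>0$. Hence, for small $\beta>0$,

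$$\|\mathcal V_\beta u-z\|^2=\varepsilon^2-2\beta\langle g(u),u-z\rangle+\beta^2\|g(u)\|^2<\varepsilon^2.$$

*Step 2: One step size works on all of $K$.* The relatively open sets $\{u\in K:d(\mathcal V_\beta u)<\varepsilon\}$, for $0<\beta\le2/L$, cover $K$ by Step 1. By (10), they grow as $\beta$ decreases. By compactness one of them, with index $\bar\beta$, equals $K$. Therefore

$$\eta:=\varepsilon-\max_{u\in K}d(\mathcal V_{\bar\beta}u)>0.$$

*Step 3: The estimate extends to the whole space.* Given $\boldsymbol\omega$, let $r:=\max\{d(\boldsymbol\omega),\varepsilon\}$. The segment from $\boldsymbol\omega$ to its nearest point in $\Omega^\star$ contains a point $u\in K$ with $\|\boldsymbol\omega-u\|=r-\varepsilon$. The map $\mathcal V_{\bar\beta}$ is nonexpansive by Lemma 1 and (F3), so

$$d(\mathcal V_{\bar\beta}\boldsymbol\omega)\le\|\boldsymbol\omega-u\|+d(\mathcal V_{\bar\beta}u)\le r-\eta.$$

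By (10), $d(\mathcal V_{t\bar\beta}\boldsymbol\omega)\le r-t\eta$ for all $t\in[0,1]$. This is (7) with $\delta:=\eta/\bar\beta$. ∎

### D. Proof of Theorem 1

The set $\Omega^\star$ is nonempty by Lemma 2. Fix $\varepsilon>0$, take $\bar\beta,\delta$ from Lemma 3, and discard finitely many iterations so that $\beta^{(k)}\le\bar\beta$. By (7), while $d(\boldsymbol\omega^{(k)})>\varepsilon$, this distance drops by at least $\delta\beta^{(k)}$ per iteration. Since $\sum_k\beta^{(k)}=\infty$, some iterate has $d(\boldsymbol\omega^{(k)})\le\varepsilon$. By (7) again, so do all later iterates. Thus $d(\boldsymbol\omega^{(k)})\to0$, and the claim follows because $\|\cdot\|_\Gamma$ and the Euclidean norm are equivalent. ∎
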